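# On the Minimax Exponent in Censored Regression with a Rough Scale Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the regression function $g$ in the accelerated failure time model $Y=g(X)+\sigma(X)\varepsilon$ under conditionally independent right censoring. The design is uniform, $\sigma$ is Hölder of order $\beta\in(0,1]$, and the errors are bounded with an unknown, infinitely smooth density. The censoring law may depend arbitrarily on the covariate, provided that complete follow-up has probability bounded away from zero. Over a ball of the Besov space $B^\alpha_{pq}$ with $\alpha-1/p\ge\min\{\beta,\alpha/(2\alpha+1)\}$, we show that the minimax mean integrated squared error is $n^{-2r+o(1)}$, where
$$r=\min\Big\{\frac{\alpha}{2\alpha+1},\ \frac{\alpha(1+\beta)}{3\alpha+1},\ \frac{2\beta}{2\beta+1}\Big\}.$$
The lower bound needs only $\alpha>1/p$. In the middle regime it holds even for one known error density. The upper bound is attained by a wavelet estimator tuned to the class. In particular, for $\beta<\alpha/(2\alpha+1)$, no estimator achieves the rate conjectured by Li, MacGibbon and Valenta (2006) uniformly in the scale function and the censoring law.

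**Key Words:** Accelerated failure time model; covariate-dependent censoring; heteroscedasticity; minimax lower bound; wavelet thresholding.

## 1 Introduction

The accelerated failure time model describes a log-lifetime $Y$ by regression on a covariate $X$. Its nonparametric form is
$$Y=g(X)+\sigma(X)\varepsilon,\tag{1.1}$$
where $\varepsilon$ has mean zero and is independent of $X$. Under right censoring by a time $T$, one observes $n$ independent copies of $(X,Z,\delta)$, with $Z=Y\wedge T$ and $\delta=I(Y\le T)$.

When $T$ is independent of $(X,Y)$, the transformation of Koul *et al.* (1981) essentially reduces the estimation of $g$ to a complete data problem. For bounded responses, Li, MacGibbon and Valenta (2006) combined it with wavelet thresholding and obtained the rate $(n^{-1}\log n)^{2\alpha/(2\alpha+1)}$ over Besov balls, with no smoothness condition on $\sigma$. (See also Brunel and Comte (2006), and Zhao and Yang (2023) for complete data.) In their Remark 3.3 they conjecture that an estimator based on the transformation of Buckley and James (1979) has similar rates when $T$ and $Y$ are independent only conditionally on $X$. The classical work on this setting assumes that the conditional laws, including that of $T$, vary regularly with $x$; see Beran (1981), Fan and Gijbels (1994), Van Keilegom and Akritas (1999) and Heuchenne and Van Keilegom (2010).

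Here we determine how far the result of Li *et al.* extends without that assumption. For $g$ of smoothness $\alpha$ and $\sigma$ of smoothness $\beta$, put
$$r_1=\frac{\alpha}{2\alpha+1},\qquad r_2=\frac{\alpha(1+\beta)}{3\alpha+1},\qquad r_3=\frac{2\beta}{2\beta+1},\qquad r=\min(r_1,r_2,r_3).$$
Under conditions (C1)–(C5) below, and for $\alpha-1/p\ge\beta\wedge r_1>0$, the minimax risk is $n^{-2r+o(1)}$. Thus a rough scale and covariate-dependent censoring, each harmless alone, together cost a power of $n$.

The exponent $r_2$ has a simple origin. By removing neighboring subjects selectively, censoring can make fluctuations of $\sigma$ look like a shift of $g$. However, a smooth error law with mean zero always has a point, which we call the *pivot*, where its hazard is sensitive to location but, to first order, not to scale. A time window of length $h$ around the pivot has bias $n^{-\beta}h$ and contains about $nh$ failures. Balancing $n^{-\beta}h$ with $(nh)^{-r_1}$ gives $r_2$. Our main lower bound shows that in this regime the rest of the data cannot improve the exponent. The exponent $r_3$ is the cost of locating the mean of an unknown error law relative to its pivot.

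The closest minimax results that we know concern missing data and treatment effects. Robins and Ritov (1997) proved that uniform consistency fails without smoothness. Robins *et al.* (2009) gave lower bounds for scalar functionals, and their exponent formally reduces to $r_3$ when one nuisance function has smoothness zero. Kennedy *et al.* (2024) and Liu and Neykov (2026) treat a smooth conditional treatment effect with rough nuisance functions. For nuisance smoothness $(\beta,0)$ their formula reads $2/(2+1/\alpha+1/\beta)$. It has the same threshold $\beta=r_1$, but is strictly smaller than $r$ below the threshold.

Aronow and Lopatto (2026) and Hou and Li (2026) study rough designs, and we borrow from that literature the idea of matching density-weighted moments in sparsely occupied cells. Removing a nuisance parameter within close pairs is also an established idea (Holt and Prentice, 1974; Robins *et al.*, 2008). These results do not apply to (1.1), where all conditional laws must lie in one location-scale family.

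Section 2 defines the model and the estimator. Section 3 contains the theorems and their proofs, and Section 4 concludes. Technical lemmas are collected in the Appendix.

## 2 Notation and Estimators

We use the orthonormal wavelet basis of $L^2[0,1]$ of Cohen *et al.* (1993), with regularity greater than $\max(\alpha,1)$, and the usual sequence norm on $B^\alpha_{pq}$. Let $p,q\in[1,\infty]$, $\alpha>1/p$, $\beta\in[0,1]$, $\gamma\in(0,1)$ and $A,M,L>0$. The class $\mathcal P$ consists of the models (1.1) satisfying the following conditions.

- **(C1)** $X$ is uniform on $[0,1]$, and $T$ is independent of $Y$ given $X$.
- **(C2)** $\|g\|_{B^\alpha_{pq}}\le M$ and $\|g\|_\infty\le A$.
- **(C3)** $1/2\le\sigma\le2$ and $|\sigma(x)-\sigma(x')|\le L|x-x'|^\beta$.
- **(C4)** $\varepsilon$ has mean zero and a density $f\in C^\infty(\mathbb R)$ supported in $[-2,2]$, with $\|f^{(j)}\|_\infty\le L_j$ for all $j\ge0$.
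- **(C5)** $P(T>B\mid X=x)\ge\gamma$ for all $x$, where $B=A+4$ is the bound on $|Y|$.

The constants $L_j$ are arbitrary subject to $L_j\ge L_j^*$. The absolute constants $L^*_j$ are specified in the proof of Theorem 3.1. They ensure in particular that (C4) admits the density
$$f_0(t)=c_0\exp\{-1/(1-t^2)\}\,I(|t|<1).$$
The minimax risk is
$$\mathcal R_n=\inf_{\tilde g}\sup_{\mathcal P}E\int_0^1(\tilde g-g)^2 .$$
We write $\mathcal R_n^0\le\mathcal R_n$ for the minimax risk over the subclass with $f=f_0$.

The letters $c,C$ denote positive constants that do not depend on $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability smaller than every power of $1/n$, uniformly over $\mathcal P$. We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le n^aV$ w.o.p. for every $a>0$. Such bounds are simultaneous in all indices and arguments, and we use the same notation for deterministic quantities.

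Let $S$, $\lambda$ and $\Lambda$ be the survival function, hazard and cumulative hazard of $\varepsilon$. The hazard of $d+(1+v)\varepsilon$ is $(1+v)^{-1}\lambda((t-d)/(1+v))$. Its partial derivatives in $d$ and $v$ at $d=v=0$ are
$$a(t)=-\lambda'(t),\qquad b(t)=-(t\lambda(t))'.\tag{2.1}$$
A pivot is a point at which $b=0$ and $a\ne0$.

We now define the estimator for $\beta>0$. Replacing $\beta$ by $\beta\wedge r_1$ enlarges $\mathcal P$ and leaves $r$ unchanged, so for the estimator we assume $\beta\le r_1<1/2$. Then $\beta\le r$. Put
$$\rho=n^{-\beta/(2\beta+1)},\qquad h=n^{\beta-r}/\log n .$$
We use four dyadic partitions of $[0,1]$, into $k_0$ *coarse bins*, $m$ *bins*, $k_1$ *cells* and $k_2$ *fine cells*, where
$$k_0\asymp n^{1/(2\beta+1)},\qquad k_1\asymp n/\log^2n,\qquad m\asymp k_1h,\qquad k_2\asymp n^{2/(2\beta+1)} .$$
For large $n$,
$$k_0\le m\le k_1\le n\le k_2,\qquad n^{-1/2}\le\rho^2\le n^{-r},\qquad \rho^{-4}\le m,\qquad m^{-r_1}\prec n^{-r}.\tag{2.2}$$
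The third relation follows from $1+\beta-3r_3=(1-\beta)(1-2\beta)/(2\beta+1)>0$, and the last is equivalent to $r\le r_2$.

Split the sample into four parts of equal size, up to rounding. If any step below is undefined, set $\hat g=0$.

*Step 1 (location and scale).* In each coarse bin, compute the Nelson–Aalen estimator $\Lambda^{NA}$ from the first subsample. Let $\hat g_0$ and $\hat\sigma$ be the mean and standard deviation of the law on $[-B,B]$ with survival function $\exp(-\Lambda^{NA})$, the remaining mass being placed at $B$. In the other three subsamples replace $Z_i$ by $\tilde Z_i=(Z_i-\hat g_0(X_i))/\hat\sigma(X_i)$, and put
$$R_i(t)=I(\tilde Z_i\ge t),\qquad N_i(t)=I(\tilde Z_i\le t,\ \delta_i=1).$$

*Step 2 (error law).* Let $\tau$ be the $\lceil n\rho^2\rceil$-th largest $\tilde Z_i$ in the second subsample. Let $\mathcal F_1$ consist of the densities in (C4) rescaled to variance one. Choose $\hat f\in\mathcal F_1$ whose cumulative hazard is closest, to within $1/n$, to the Nelson–Aalen estimator of this subsample in the supremum norm on $(-\infty,\tau]$. Let $\hat S,\hat\lambda,\hat\Lambda,\hat a,\hat b$ be the functions associated with $\hat f$.

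*Step 3 (pivot).* Let $\hat t$ maximize $-t\hat\lambda(t)$ over $t\le0$. By the intermediate value theorem there is an interval $J\ni\hat t$ of length $h$ at whose endpoints $t\hat\lambda(t)$ takes equal values. Thus $\int_J\hat b=0$. For each cell, let $\Lambda^{NA}(J)$ be the increment over $J$ of the Nelson–Aalen estimator computed from the third subsample in that cell. Define $\hat d_j$ as the average, over the cells of bin $j$, of
$$\Big(\Lambda^{NA}(J)-\int_J\hat\lambda\Big)\Big/\int_J\hat a .$$

*Step 4 (centering).* Each fine cell containing exactly two subjects $i<i'$ of the fourth subsample gives a *pair*. For a subject $i$ in bin $j$, let
$$dV_i(t)=dN_i(t)-R_i(t)\{\hat\lambda(t)+\hat d_j\hat a(t)\}\,dt .$$
Put
$$W(t)=\int_t^\tau\hat S,\qquad \nu(s,t)=\sum_{\rm pairs}R_{i'}(s)R_i(t),\qquad \Omega(s,t)=\frac{W(t)}{\nu(s,t)\int_{\hat t}^0\hat b},$$
and
$$\hat\kappa=\sum_{\rm pairs}\ \iint_{\hat t\le s\le0,\ t\le\tau}\Omega(s,t)\Big\{\hat b(s)R_{i'}(s)\,ds\,dV_i(t)-\hat b(t)R_i(t)\,dt\,dV_{i'}(s)\Big\}.\tag{2.3}$$

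*Step 5 (thresholding).* For $x$ in bin $j$, define the synthetic response
$$Y^*(x)=\hat g_0(x)+\hat\sigma(x)(\hat d_j-\hat\kappa).$$
Expand $Y^*$ in the wavelet basis and keep the levels $l$ with $2^l<m$. Soft threshold all retained coefficients at $m^{-1/2}\log^2n$, and truncate the resulting function to $[-A,A]$. This is $\hat g$.

## 3 Main results

**Theorem 3.1.** *Assume (C1)–(C5), with $\alpha>1/p$ and $0\le\beta\le1$. For all large $n$:*

*(i) $\mathcal R_n^0\ge cn^{-2r_1}$ and $\mathcal R_n\ge cn^{-2r_3}$.*

*(ii) If $\alpha/(5\alpha+2)<\beta<r_1$, then $\mathcal R_n^0\ge c_\eta n^{-2r_2-\eta}$ for every fixed $\eta>0$.*

**Theorem 3.2.** *Assume (C1)–(C5), with $0<\beta\le1$ and $\alpha-1/p\ge\beta\wedge r_1$. For every $\eta>0$,*
$$\sup_{\mathcal P}E\int_0^1(\hat g-g)^2\le C_\eta n^{-2r+\eta}.$$

The extra condition in Theorem 3.2 holds for all $\alpha$ when $p=\infty$, and for all $p$ when $\alpha\ge1/p+1/2$. The hypothesis of Theorem 3.1(ii) is equivalent to $\beta<r_2<2\beta$, and it holds whenever $r_2<r_1\wedge r_3$. Comparing the three exponents therefore gives the following.

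**Corollary 3.1.** *Let $\beta_*=\{3\alpha+2-\sqrt{\alpha^2+12\alpha+4}\}/(4\alpha)$, which lies in $(0,r_1)$. Under the conditions of Theorem 3.2,*
$$\mathcal R_n=n^{o(1)}\times\begin{cases}n^{-4\beta/(2\beta+1)},&0<\beta\le\beta_*,\\ n^{-2\alpha(1+\beta)/(3\alpha+1)},&\beta_*\le\beta\le r_1,\\ n^{-2\alpha/(2\alpha+1)},&r_1\le\beta\le1.\end{cases}$$
*In the last two cases the same formula holds for $\mathcal R_n^0$.*

For example, $\alpha=1$, $p=\infty$ and $\beta=1/4$ give $n^{-5/8+o(1)}$ in place of $n^{-2/3}$.

For the lower bounds we use the lemmas of Assouad and Le Cam (Tsybakov, 2009, Chapter 2) in the following form. Divide $[0,1]$ into $m$ equal *blocks*, where $m$ is now a free parameter. Fix a nonzero smooth $\varphi$ with values in $[0,1]$ and support in $(1/4,3/4)$, and put
$$g_\theta(x)=\Delta\sum_{j=1}^m\theta_j\varphi(mx-j+1),\qquad\theta\in\{-1,1\}^m,\qquad\Delta=cm^{-\alpha}.\tag{3.1}$$
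These functions satisfy (C2) if $c$ is small. Let $P_\theta$ be any mixture of sample laws from the class with regression function $g_\theta$. If changing one sign moves $P_\theta$ by at most $1/2$ in total variation, the minimax risk is at least $c\Delta^2$. Likewise, two mixtures within distance $1/2$, with regression functions $g$ and $g'$, give the bound $c\|g-g'\|_2^2$.

The difficulty in part (ii) is that close pairs of subjects can detect a correlation between scale and censoring, which is what (2.3) exploits. We meet it in two ways. First, the next lemma lets us create a correlation that acts on a single subject and vanishes for small groups of subjects. Second, the perturbation of $\sigma$ lives on many spatial scales, with finer scales used at times farther from the pivot.

**Lemma 3.1.** *For every $\pi_0\in(0,1)$ and integer $n_0\ge2$, there are random variables $\pi\in[\pi_0,1]$ and $\xi\in\{-1,1\}$ such that $\mu=E(\xi\pi)/E\pi>0$ and*
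$$E\{\xi\pi^y(1-\pi)^{k-y}\}=0,\qquad 2\le y\le k\le n_0 .$$

**Proof of Lemma 3.1:** Take $\pi$ uniform on $[\pi_0,1]$. Let $P(\pi)$ be the residual of $\pi$ after orthogonal projection onto the span of $\pi^2,\dots,\pi^{n_0}$. This is a nonzero polynomial, and $E\{\pi P(\pi)\}=EP(\pi)^2>0$. Let $E(\xi\mid\pi)=P(\pi)/\sup_{[\pi_0,1]}|P|$. □

**Proof of Theorem 3.1(ii):** Here $f=f_0$, and $S_0,\lambda_0,a,b$ refer to this density. Lemma A.1 gives its unique pivot $t_0$, together with bounds on the interval $I_n=[-t_n,t_n]$, where $t_n=1-\log^{-2}n$.

*Parameters.* Fix a small $\eta>0$, and choose $m$ in (3.1) so that $\Delta^{3+1/\alpha}\asymp n^{-1-\beta-3\eta}$. For $\ell\ge1$ put
$$K_\ell=n^{1+\ell\eta},\qquad u_\ell=cK_\ell^{-\beta},\qquad z_\ell=n^\eta\Delta K_\ell^\beta .$$
Fix $\ell_0$, independent of $n$, such that $z_{\ell_0+1}\ge2$ for large $n$. Since $\beta<r_2<2\beta$, for small $\eta$ and large $n$ we have $m\le n$ and $\Delta\le u_1\le z_1\le1$.

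*The scale function.* For each level $\ell\le\ell_0$, take two grids of mesh $1/K_\ell$, one shifted from the other by half a mesh. Keep the grid intervals that lie inside a block, and call them *tiles*. For a tile $e$ of level $\ell(e)$, let $v_e$ be the symmetric tent function on $e$ with height $u_{\ell(e)}$. Almost every $x$ in the middle half of a block lies in exactly two tiles of level $\ell$, and their tents add up to $u_\ell$ at $x$.

Apply Lemma 3.1 with $n_0>1/\eta$ and $\pi_0=\gamma^{1/(6\ell_0)}$. Give each tile an independent copy $(\pi_e,\xi_e)$ and an independent uniform sign $\omega_e$. For a tile in block $j$ put $\zeta_e=\theta_j\omega_e\xi_e$, and define
$$\sigma(x)=1+\sum_e\zeta_ev_e(x).$$
Each of the $2\ell_0$ grids contributes at most $Cu_\ell K_\ell^\beta$ to the Hölder constant. Hence (C3) holds if the constant in $u_\ell$ is small. Let $S_x$ and $\lambda_x$ be the survival function and hazard of $g_\theta(x)+\sigma(x)\varepsilon$.

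*The censoring law.* Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. The function
$$\chi_\ell(t)=\chi(|t-t_0|/z_\ell)-\chi(|t-t_0|/z_{\ell+1})$$
is supported in $z_\ell\le|t-t_0|\le2z_{\ell+1}$. Moreover $\sum_{\ell\le\ell_0}\chi_\ell(t)=1$ for $t\in I_n$ with $|t-t_0|\ge2z_1$. On $I_n$ define
$$Q(t)=\gamma^{1/3}-\frac1{\log^2n}\int_{-1}^t\frac{ds}{|s-t_0|+z_1},\qquad w_\ell(t,x)=-\frac{Q(t)\,|g_\theta(x)|\,\chi_\ell(t)}{\mu u_\ell}\,\frac{a(t)}{b(t)},$$
$$R(t\mid x)=S_0(t)\Big\{Q(t)+\sum_{e\ni x}\omega_ew_{\ell(e)}(t,x)\Big\}.$$
None of these functions depends on $\theta$. By Lemma A.1,
$$|w_\ell|\prec n^{-\eta},\qquad|\partial_tw_\ell|\prec\frac{n^{-\eta}}{|t-t_0|+z_1},\qquad u_\ell|w_\ell|\prec\frac{\Delta}{|t-t_0|+z_1}.\tag{3.2}$$

A subject at $x$ tosses one coin with success probability $\pi_e$ for each tile $e\ni x$. If any coin fails, then $T=-3$, which precedes all failure times. Otherwise the subject is *active*. An active subject has $T\ge-t_n$ and
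$$P(T>t)=R(t\mid x)/S_x(t),\qquad t\in I_n,$$
with the remaining mass at $B+1$.

We check that this is an admissible law. On $I_n$ we have $Q=\gamma^{1/3}+o(1)$, $\lambda_x-\lambda_0\prec u_1$ and $S_0/S_x=1+o(1)$. By (3.2), it follows that
$$R/S_x=\gamma^{1/3}+o(1),\qquad (R/S_x)'=(1+o(1))\,Q'<0 .$$
The subject is active with probability at least $\gamma^{1/3}$, so (C5) holds. In the interior of $I_n$, the uncensored and censored observations of an active subject have respective subdensities
$$\lambda_xR\ge cf_0,\qquad-R'-\lambda_xR\ge cS_0/\log^2n.\tag{3.3}$$

*Reduction to independent subjects.* The probability that some tile contains more than $n_0$ covariates is at most $C\sum_\ell K_\ell(n/K_\ell)^{n_0+1}=o(1)$. We work on the complementary event.

Reveal all covariates and all coins. Call a tile *public* if it has at least two successes and *private* otherwise, and reveal $(\omega_e,\zeta_e)$ for every public tile. Given the covariates and coins, the variables of different tiles remain independent. Let $\mu_e$ be the conditional mean of $\xi_e$. By Lemma 3.1, $\mu_e=0$ for a public tile, so $(\omega_e,\zeta_e)$ is uniform on $\{-1,1\}^2$. Hence the law of the revealed variables does not depend on $\theta$.

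A private tile contains at most one active subject. Given the revealed variables, the observations are therefore independent. Changing $\theta_j$ affects only the active subjects in block $j$.

*One active subject.* Let this subject be at $x$ in block $j$, and write $E_\pm$ for conditional expectation when $\theta_j=\pm1$. For a private tile, $\zeta_e$ and $\omega_e$ are each uniform, and $E_\pm(\omega_e\mid\zeta_e)=\pm\mu_e\zeta_e$. If the subject is alone in $e$, then $e$ is private and $\mu_e=\mu$.

Since $E_+R=E_-R$, changing $\theta_j$ changes the two subdensities in (3.3) by opposite amounts. Write the first of these as $2f_0\Xi=(E_+-E_-)(\lambda_xR)$. Let $F(d,\zeta)$ be the hazard of $d+\sigma(x)\varepsilon$ at $t$. Put $\bar g=|g_\theta(x)|$ and $Q^\circ=Q+\sum_{e\ni x,\ \rm public}\omega_ew_{\ell(e)}$. Then
$$\frac{E_\pm(\lambda_xR)}{S_0}=Q^\circ\,EF(\pm\bar g,\zeta)\ \pm\sum_{e\ni x,\ \rm private}\mu_ew_{\ell(e)}\,E\{\zeta_eF(\pm\bar g,\zeta)\},$$
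where $E$ averages over the private signs $\zeta_e$. Apply the mean value theorem in $d$ to the first term and in $\zeta_e$ to the others. Lemma A.1 gives
$$\Xi=Q^\circ\bar g\Big\{\frac a{\lambda_0}+O_\prec(u_1)\Big\}+\sum_{e\ni x,\ \rm private}\mu_ew_{\ell(e)}v_e(x)\Big\{\frac b{\lambda_0}+O_\prec(u_1)\Big\}.\tag{3.4}$$

By (3.2), the remainders in (3.4) total $O_\prec(u_1\Delta/(|t-t_0|+z_1))$. By the definition of $w_\ell$, the leading terms are always $O_\prec(\Delta)$.

Call level $\ell$ *crowded* if the subject shares a tile of that level with another subject. If no level with $\chi_\ell(t)\ne0$ is crowded, then $Q^\circ(t)=Q(t)$ and the leading terms equal
$$Q\bar g\,\frac a{\lambda_0}\Big\{1-\sum_\ell\chi_\ell(t)\Big\}.$$
This vanishes for $|t-t_0|\ge2z_1$. Since $u_1\le z_1$, we obtain
$$\int_{I_n}\Xi^2\prec\Delta^2\Big(z_1+\sum_{\ell\ \rm crowded}z_{\ell+1}\Big).\tag{3.5}$$

By (3.3) and $\lambda_0\prec1$, the interior of $I_n$ contributes $O_\prec(\int\Xi^2)$ to the squared Hellinger distance for this subject. The censoring atom at $-t_n$ has mass $S_x(-t_n)-R(-t_n\mid x)$, whose two conditional means differ by less than any power of $1/n$. All other outcomes have total probability less than any power of $1/n$. Hence the right side of (3.5) also bounds the whole squared Hellinger distance, in the sense of $\prec$.

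*Summation.* Level $\ell$ is crowded with probability at most $2n^{-\ell\eta}$, and
$$n^{-\ell\eta}z_{\ell+1}=n^{-(1-\beta)\ell\eta}z_1\le z_1 .$$
The expected sum of the squared Hellinger distances over block $j$ is therefore
$$O_\prec\Big(\frac nm\Delta^2z_1\Big)=O_\prec\big(n^{1+\beta+2\eta}\Delta^{3+1/\alpha}\big)=o(1).$$
So the total variation distance between neighboring mixtures tends to zero, and $\mathcal R_n^0\ge c\Delta^2\ge cn^{-2r_2-2\eta}$. As $\eta$ is arbitrarily small, this proves (ii). □

**Proof of Theorem 3.1(i):** The function $\sqrt{f_0}$ is smooth with compact support. Hence a location or scale change of size $u$ moves $f_0$ by $O(u)$ in Hellinger distance. The first bound follows from (3.1) with $\sigma=1$, $T=B+1$ and $n\Delta^2/m$ a small constant.

For the second bound, let $K=\lceil n^{2/(2\beta+1)}\rceil$ and $u=c_2K^{-\beta}$, with $c_2\le1/4$ small. Attach independent uniform angles to the knots $j/K$. Between consecutive knots, interpolate at constant speed along the shorter arc to obtain $\Theta(x)$, and put $V(x)=\cos\Theta(x)$. This function is $\pi K$-Lipschitz. By rotation invariance, the law of $V(x)$ does not depend on $x$. Let $V$ have this law, so that $EV=0$ and $EV^2=1/2$.

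Let $Q$ now be the survival function that decreases linearly from $1$ to $\sqrt\gamma$ on $[-2,2]$ and has its remaining mass at $B+1$. Fix a nonzero smooth $w_0$ with values in $[0,1/2]$ and support in $(1/4,1/2)$. Let $w=c_1w_0$, with $c_1\le1$ so small that $\{Q(1+wv)\}'\le-c$ on $(-2,2)$ for all $|v|\le1$. The first hypothesis is
$$g=0,\qquad\sigma(x)=1+uV(x),\qquad f=f_0,\qquad P(T>t\mid x)=Q(t)\{1+w(t)V(x)\}.$$

Let $S_V,f_V$ be the conditional survival function and density of $(1+uV)\varepsilon$ given $V$. Put $\bar S=ES_V$, $\bar f=Ef_V$ and $\bar\lambda=\bar f/\bar S$, and define
$$U=E\{(1+wV)S_V\},\qquad\lambda^*=\frac{E\{(1+wV)f_V\}}U,\qquad S^*(t)=\bar S(t)\exp\Big\{-\int_{-\infty}^t(\lambda^*-\bar\lambda)\Big\}.$$
The difference $\lambda^*-\bar\lambda$ is zero off the support of $w$. On that support, Taylor expansion gives
$$\lambda^*-\bar\lambda=w\,\frac{\bar S\,E(Vf_V)-\bar f\,E(VS_V)}{U\bar S}=w\,\{ub/2+O(u^2)\}.$$
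There $b\le-c$ by Lemma A.1, and the law $\bar S$ has mean zero. Consequently the law $S^*$ has mean $\mu^*\asymp u$.

All derivatives of its density $f^*$ are bounded uniformly in $0\le u\le1/4$ and $0\le c_1\le1$. We define $L_j^*$ to be these bounds; the case $u=0$ is $f_0$.

The function $\Gamma=U/S^*$ equals $1$ to the left of $1/4$ and extends as a constant to the right of $1/2$. It satisfies $\Gamma=1+O(u)$ and $\Gamma'=O(u)$. The second hypothesis is
$$g=\mu^*,\qquad\sigma=1,\qquad f=f^*(\cdot+\mu^*),\qquad P(T>t\mid x)=Q(t)\{1+w(t)V(x)\}\Gamma(t).$$
For small $c_2$, every realization of either hypothesis belongs to $\mathcal P$.

After averaging over $V(x)$, a single subject has $P(Z>t)=Q(t)U(t)$ and uncensored subdensity $\lambda^*QU$ under both hypotheses. Its two laws are thus identical.

Call a subject *isolated* if no other subject uses either of its two knots. Reveal the covariates, and the angles at the knots of all nonisolated subjects. The observations are then independent, and the isolated ones have the same law under both hypotheses.

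Each nonisolated subject contributes at most $Cu^2$ to the squared Hellinger distance. Indeed, $f^*/\bar f=1+O(u)$, the distance from $\bar f$ to each $f_V$ is $O(u)$ by convexity, and the two censoring laws have likelihood ratio $1+O(u)$. The expected number of nonisolated subjects is at most $3n^2/K$. The total variation distance is therefore at most $C(n^2u^2/K)^{1/2}\le Cc_2\le1/2$. Hence $\mathcal R_n\ge cu^2\ge cn^{-2r_3}$. □

We turn to the upper bound, and return to the notation of Section 2, with $\beta\le r_1$. Rescale $\varepsilon$ to variance one and absorb the factor into $\sigma$. This changes only constants, since a bounded density has variance bounded below. The condition $\alpha-1/p\ge\beta$ implies that $g$ is $\beta$-Hölder.

The standardized lifetime at $x$ is $d(x)+(1+v(x))\varepsilon$, where
$$d=(g-\hat g_0)/\hat\sigma,\qquad v=\sigma/\hat\sigma-1 .$$
Denote its hazard by $\lambda_x$. Given the covariates and the earlier subsamples, the processes $M_i=N_i-\int R_i\lambda_{X_i}dt$ are orthogonal martingales. All hazards below vanish for $t<-C$, so time integrals run over a bounded range.

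We use repeatedly that the compensator of a Nelson–Aalen estimator is the integral of the average hazard of the subjects at risk. Censoring affects only the weights in that average.

**Lemma 3.2.** *We have $d,v\prec\rho$, and $S(\tau)\asymp\rho^2$ w.o.p. On $(-\infty,\tau]$, $\hat S/S=1+O_\prec(\rho)$, the difference $D=\lambda-\hat\lambda$ satisfies $D\prec\rho$, and*
$$\lambda_x=\hat\lambda+D+d(x)\hat a+v(x)\hat b+O_\prec(\rho^2),\qquad\hat a,\hat b\prec1.\tag{3.6}$$
*Moreover,*
$$\int_{-\infty}^\tau WD\prec\rho^2,\qquad1+\int_{-\infty}^\tau W\hat a\prec\rho^2,\qquad\int_{-\infty}^\tau W\hat b\prec\rho^2.\tag{3.7}$$

**Proof of Lemma 3.2:** A coarse bin contains $\asymp\rho^{-2}$ subjects of the first subsample w.o.p., and $g$ and $\sigma$ vary by $O(\rho)$ on it. Let $S_*$ be the conditional survival function of $Y$ at its midpoint. On $\{S_*\ge\rho\}$, Lemma A.2 shows that all hazards in the bin agree to within $O_\prec(\rho)$.

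On the same set, the number at risk at $y$ is at least $c\rho^{-2}S_*(y)$ w.o.p. This follows from (C5), Chernoff's bound at the $O(\log n)$ points where $S_*=2^l\rho$, and monotonicity. Applying Lemma A.3 up to each of these points gives
$$\Lambda^{NA}(y)+\log S_*(y)\prec\rho\,S_*(y)^{-1/2}\qquad\text{on }\{S_*\ge\rho\}.$$
Thus $\exp(-\Lambda^{NA})-S_*\prec\rho$ on this set, and by monotonicity everywhere. Integration gives $d,v\prec\rho$.

The same counting argument shows that the number at risk in the second subsample is $\asymp nS(t)$ on $\{S\ge n^{-3/4}\}$. Hence $S(\tau)\asymp\rho^2$. By Lemmas A.2 and A.3, the Nelson–Aalen estimator of this subsample differs from $\Lambda$ on $(-\infty,\tau]$ by
$$O_\prec\big(\rho+(n\rho^2)^{-1/2}\big)=O_\prec(\rho).$$
Since $f\in\mathcal F_1$, it follows that $\hat\Lambda-\Lambda\prec\rho$ there. By Lemma A.2, each derivative of $\Lambda$ and of $\hat\Lambda$ is $O_\prec(1)$ on this half-line. Inequality (A.1), with $l$ arbitrarily large, then gives $D,D'\prec\rho$. So $a-\hat a\prec\rho$ and $b-\hat b\prec\rho$, and (3.6) follows from Lemma A.2.

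Finally, integration by parts over $(-\infty,\tau]$ gives
$$\int WD=\int\hat S(\Lambda-\hat\Lambda)=\int(\hat S-S)+O_\prec(\rho^2),\qquad\int W\hat a=-\int\hat f,\qquad\int W\hat b=-\int t\hat f .$$
Both $f$ and $\hat f$ have mean zero, bounded support and mass $O(\rho^2)$ beyond $\tau$. This proves (3.7). □

Let $o_j$ be the oscillation of $g$ on bin $j$. By Lemma A.4 and (2.2),
$$\Big(m^{-1}\sum_jo_j^2\Big)^{1/2}\prec n^{-r}.\tag{3.8}$$

**Lemma 3.3.** *Let $\kappa=\int_JD/\int_J\hat a$. Then $\kappa\prec\rho$, and for $x$ in bin $j$,*
$$\hat d_j=d(x)+\kappa+e_j+O_\prec(n^{-r}+o_j).$$
*Here, on an event of overwhelming probability for the first two subsamples, and conditionally on these subsamples and all covariates, the $e_j$ are independent and centered, with $P(|e_j|>y)\le Ce^{-cy}$.*

**Proof of Lemma 3.3:** A bounded variable with mean zero and variance one has $E\varepsilon_+=E\varepsilon_-\ge c$. Hence $\hat S(0)\ge c$, so $\hat\lambda$ and its derivatives are bounded on $t\le0$. Since $\hat\lambda\ge\hat f$, we also have $|\hat t|\hat\lambda(\hat t)\ge c$, and so $c\le|\hat t|\le C$.

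At the maximizer, $\hat b(\hat t)=0$ and $\hat a(\hat t)=-\hat\lambda(\hat t)/|\hat t|\le-c$. For large $n$, therefore, $J\subset(-\infty,0)$ and
$$\int_J\hat a\le-ch,\qquad\sup_J|\hat b|\le Ch,\qquad\int_{\hat t}^0\hat b=\hat t\hat\lambda(\hat t)\le-c.\tag{3.9}$$
In particular $\kappa\prec\rho$.

Each cell contains $\asymp\log^2n$ subjects of the third subsample, and at least one of them is at risk throughout $J$, w.o.p. Insert (3.6) into the compensator of $\Lambda^{NA}(J)$, subtract $\int_J\hat\lambda$, and divide by $\int_J\hat a$. The terms $D$ and $d\hat a$ give $\kappa+d(x)+O(o_j)$.

In the term $v\hat b$, the value of $v$ at the midpoint of the cell contributes nothing, because $\int_J\hat b=0$. Within the cell $v$ varies by $O(k_1^{-\beta})$. By (3.9), this variation contributes $O(k_1^{-\beta}h)\prec n^{-r}$, whichever subjects are at risk. The remainder in (3.6) contributes $O_\prec(\rho^2)$.

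Let $e_j$ be the martingale part of $\hat d_j$, with integrand zero when a risk set is empty. A bin contains $\asymp1/h$ cells. So the integrand for a subject is at most $C$ divided by the number at risk in its cell, and the predictable variation is at most $C\cdot h^{-1}\cdot h$. Lemma A.3 gives the tail bound. Different bins use different subjects, which gives independence. □

**Lemma 3.4.** *We have $\hat\kappa-\kappa\prec n^{-r}$.*

**Proof of Lemma 3.4:** We first count pairs. With a Poisson sample size, the fine cells independently give a pair with probability $\asymp n^2/k_2^2$. Returning to a fixed sample size multiplies probabilities by at most $C\sqrt n$. By Bernstein's inequality, (2.2) and (3.8), the following hold:

- the number of pairs is $\asymp n^2/k_2\asymp\rho^{-4}$ w.o.p.;
- each bin contains $O_\prec(1)$ pairs;
- $\rho^4\sum_{\rm pairs}o_j\prec n^{-r}$, where $j$ is the bin of the pair.

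The counting argument of Lemma 3.2 gives $\nu(s,t)\ge\nu(0,t)\ge c\rho^{-4}S(t)$ for $s\le0$ and $t\le\tau$, w.o.p. On the range of integration $W\le CS$. With (3.9), this yields $|\Omega|\le C\rho^4$.

Put $D_0=D-\kappa\hat a$. By (3.6) and Lemma 3.3,
$$dV_i=dM_i+R_i\{D_0+v(X_i)\hat b-e_j\hat a+O_\prec(n^{-r}+o_j)\}\,dt .$$
We substitute this into (2.3) and treat the five terms in turn.

The integrand of $dM_i(t)$ is $O_\prec(\rho^4)$. It is predictable if the data of all second members of pairs are included in the initial $\sigma$-field. By Lemma A.3, the sum of these integrals is $O_\prec(\rho^4\cdot\rho^{-2})=O_\prec(\rho^2)$. The same argument, with the two members exchanged, applies to $dM_{i'}(s)$.

In the terms containing $D_0$, the sum over pairs cancels $\nu(s,t)$ exactly. By (3.7), what remains is
$$\int WD_0-\Big(\int W\hat b\Big)\frac{\int_{\hat t}^0D_0}{\int_{\hat t}^0\hat b}=\kappa+O_\prec(\rho^2).$$

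The terms containing $v$ involve only the differences $v(X_i)-v(X_{i'})=O(k_2^{-\beta})=O(\rho^2)$. They total $O_\prec(\rho^2)$.

The terms containing $e_j$ have the form $\sum_jc_je_j$. The coefficients $c_j$ do not involve the third subsample, and $\sum_jc_j^2\prec\rho^4$ because each bin contains $O_\prec(1)$ pairs. Bernstein's inequality bounds this sum by $O_\prec(\rho^2)$.

The remainders total $O_\prec\big(\rho^4\sum_{\rm pairs}(n^{-r}+o_j)\big)=O_\prec(n^{-r})$. Since $\rho^2\le n^{-r}$, the lemma follows. □

**Proof of Theorem 3.2:** Lemmas 3.3 and 3.4 and (3.8) give
$$Y^*=g+E^*+B^*,\qquad E^*=\hat\sigma e_j\ \text{ on bin }j,\qquad\|B^*\|_2\prec n^{-r}.$$
A wavelet coefficient of $E^*$ is a linear combination of the $e_j$ whose weights have Euclidean norm at most $Cm^{-1/2}$. By Bernstein's inequality, w.o.p. all retained coefficients of $E^*$ are smaller in absolute value than the threshold $\vartheta=m^{-1/2}\log^2n$.

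On this event, soft thresholding a coefficient of $g+E^*$ leaves an error of at most $|g_{lk}|\wedge2\vartheta$, where $g_{lk}$ is the coefficient of $g$. Soft thresholding is 1-Lipschitz, so adding $B^*$ increases the $L^2$ error by at most $\|B^*\|_2$. Lemma A.4 and (2.2) now give
$$\|\hat g-g\|_2^2\le C\big(\vartheta^{4r_1}+m^{-2r_1}+\|B^*\|_2^2\big)\prec n^{-2r}.$$
The loss never exceeds $4A^2$, so the bound on its expectation follows. □

**Remark 3.1.** The classes increase as $\beta$ decreases. Theorem 3.1(ii) therefore shows that for every $\beta<r_1$ the rate of Li *et al.* (2006) is missed by a power of $n$, even when $f=f_0$ is known. The functions (3.1) vanish near $0$ and $1$, so this conclusion also holds under their support condition on $g$. (The bound $n^{-2r_3}$ uses constant functions, which (C2) allows.) Their conjecture is thus false as a statement uniform in $\sigma$ and the censoring law, for the Buckley–James estimator and for every other estimator. We make no claim about one fixed scale function and censoring law.

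**Remark 3.2.** For $\beta=0$, Theorem 3.1(i) gives $\liminf\mathcal R_n>0$. The scale functions in that proof are continuous, and the censoring laws depend continuously on $x$. So continuity without a uniform modulus does not suffice even for uniform consistency.

## 4 Conclusion

For bounded smooth errors and $\alpha-1/p\ge\beta\wedge r_1>0$, we have found the minimax exponent in model (1.1) under conditionally independent censoring that is restricted only by (C5). The complete data exponent survives exactly when $\beta\ge\alpha/(2\alpha+1)$. Below this value the exponent is governed first by the failures near the pivot, and then by the cost of centering the error law.

Several questions are not settled here. We have not identified the factor $n^{o(1)}$, and our estimator depends on $\alpha$, $\beta$ and the constants of the class. The upper bound does not cover $0<\alpha-1/p<\beta\wedge r_1$. For a known error density, the exponent remains undetermined when $\beta<\beta_*$.

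## A Appendix

**Lemma A.1.** *Let $\varepsilon$ have density $f_0$. Then $b<0$ on $[0,1)$, and $b$ has exactly one zero $t_0$ in $(-1,1)$. On $I_n=[-1+\log^{-2}n,\ 1-\log^{-2}n]$,*
$$\lambda_0\prec1,\qquad a\prec\lambda_0,\qquad a/b\prec|t-t_0|^{-1},\qquad(a/b)'\prec|t-t_0|^{-2}.$$
*Suppose $|d|,|v|\le u\le n^{-c}$. Then on $I_n$ the hazard of $d+(1+v)\varepsilon$ and its partial derivatives in $d$ and $v$ differ from $\lambda_0$, $a$ and $b$, respectively, by $O_\prec(u\lambda_0)$. Also $P\{d+(1+v)\varepsilon\notin I_n\}\le C\exp(-\frac13\log^2n)$.*

*Proof.* Put
$$\psi=(\log\lambda_0)'=-\frac{2t}{(1-t^2)^2}+\lambda_0,\qquad\Psi=1+t\psi=1-\frac{2t^2}{(1-t^2)^2}+t\lambda_0 .$$
Then $a=-\lambda_0\psi$ and $b=-\lambda_0\Psi$. Since $f_0$ is log-concave, $\psi\ge0$, and so $\Psi\ge1$ on $[0,1)$. Also $\Psi\to-\infty$ as $t\to-1$.

At any zero of $\Psi$ we have $t<0$ and $(t\lambda_0)'=0$, whence $\Psi'=-\{2t^2/(1-t^2)^2\}'>0$. The zero $t_0$ is therefore unique and simple, and $|\Psi(t)|\ge c|t-t_0|$ on $(-1,1)$.

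For $t\ge0$, $f_0$ changes by a bounded factor on $[t,t+c(1-t)^2]$, so $\lambda_0(t)\le C(1-t)^{-2}$. Differentiate $\lambda_0'=\psi\lambda_0$ repeatedly. This bounds each $\psi^{(j)}$ and each $\lambda_0^{(j)}/\lambda_0$ by a power of $\log n$ on $|t|\le1-\frac12\log^{-2}n$. The stated bounds follow from $a/b=\psi/\Psi$ and Taylor's formula. The tail bound is immediate from the form of $f_0$. □

We use the Landau–Kolmogorov inequality on a half-line:
$$\|F^{(j)}\|_\infty\le C_l\|F\|_\infty^{1-j/l}\|F^{(l)}\|_\infty^{j/l},\qquad0<j<l.\tag{A.1}$$

**Lemma A.2.** *Uniformly over $f\in\mathcal F_1$, each derivative $\lambda^{(j)}$, $j\ge0$, is $O_\prec(1)$ on $\{S\ge n^{-2}\}$. If $d,v\prec\rho$, then on $\{S\ge1/n\}$ the variable $d+(1+v)\varepsilon$ has survival function $S\{1+O_\prec(\rho)\}$ and hazard $\lambda+da+vb+O_\prec(\rho^2)$.*

*Proof.* Apply (A.1) to $S$ on $[t,\infty)$. This gives $|S^{(j)}(t)|\le C_{j,\eta}S(t)^{1-\eta}$ for every $\eta>0$. Each $\lambda^{(j)}$ is a polynomial in the ratios $S^{(i)}/S$, which proves the first claim.

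In particular $\log S$ has derivative $O_\prec(1)$ on $\{S\ge n^{-2}\}$. A displacement of size $O_\prec(\rho)$ from a point with $S\ge1/n$ therefore stays in this set, and changes $\log S$ by $O_\prec(\rho)$. Taylor's formula completes the proof. □

**Lemma A.3.** *(van de Geer, 1995, Lemma 2.1.) Let $\mathcal M$ be a locally square integrable martingale starting at zero, with jumps bounded by $H$. For $y\ge1$ and $V>0$,*
$$P\big(|\mathcal M_t|\ge y(V+H)\ \text{and}\ \langle\mathcal M\rangle_t\le V^2\ \text{for some }t\big)\le2e^{-y/4}.$$

We apply this to $\mathcal M=\sum_i\int H_i\,dM_i$, whose predictable variation is $\sum_i\int H_i^2R_i\lambda_{X_i}dt$. Failure times have no ties, so its jumps are bounded by $\sup|H_i|$. When a bound on the $H_i$ holds only w.o.p., we first truncate them at that bound, which preserves predictability.

The last lemma records standard facts about Besov balls (see Donoho *et al.*, 1995).

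**Lemma A.4.** *Let $g$ satisfy (C2) with $\alpha>1/p$, and let $o_j$ be its oscillations on $m$ equal dyadic bins. For $0<\vartheta\le1$,*
$$\frac1m\sum_jo_j^2+\sum_{2^l\ge m}\sum_kg_{lk}^2\le Cm^{-2r_1},\qquad\sum_{l,k}g_{lk}^2\wedge\vartheta^2\le C\vartheta^{4r_1}.$$

*Proof.* Let $p'=\max(p,2)$. Since $\alpha>1/p$, we can choose $s$ with
$$\max(r_1,1/p')<s<\min(1,\ \alpha-1/p+1/p').$$
Then $\|g_{l\cdot}\|_{p'}\le C2^{-l(s+1/2-1/p')}$ and $\|g_{l\cdot}\|_2\le C2^{-ls}$. The second of these bounds the sum over $2^l\ge m$.

Consider the oscillations over the bins of the level $l$ part of $g$. If $2^l\le m$, bounding its derivative shows that their $p'$-th power mean is at most $Cm^{-1}2^{l(1-s)}$. If $2^l>m$, bounding its supremum on each bin gives $Cm^{-1/p'}2^{-l(s-1/p')}$. These bounds sum to $Cm^{-s}$, which proves the first inequality.

For the second we may assume $p\le2$, by embedding. The levels with $2^l\le\vartheta^{-2/(2\alpha+1)}$ contribute at most $C\vartheta^{2-2/(2\alpha+1)}=C\vartheta^{4r_1}$. Each higher level contributes at most $\vartheta^{2-p}M^p2^{-lp(\alpha+1/2-1/p)}$, and these terms also sum to at most $C\vartheta^{4r_1}$. □
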